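# Decentralized Convex Finite-Sum Optimization with the Optimal Trade-off between Computation Time and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much parallel computation time a network must pay to save communication in smooth strongly convex finite-sum optimization. Let $mn$ convex components be split at random among $m$ nodes, and let $\kappa$ and $\bar\kappa$ be the global and component condition numbers. On any connected graph of diameter $D$, and for any budget $R\ge D+\sqrt{D\bar\kappa/n}$, our method uses $\tilde O(R)$ rounds and computation time $\tilde O(n+\sqrt{n\bar\kappa/m}+\sqrt\kappa+\bar\kappa/R)$ per digit of accuracy. We prove that the term $\bar\kappa/R$ is necessary on every graph when $R\ll\sqrt\kappa$, for all randomized algorithms with unlimited messages. Thus the optimal time and the optimal number of rounds are in general incompatible. Up to logarithmic factors, we obtain the whole time–communication frontier for each spectral gap. If nodes may cache $n$ extra samples, we also obtain it for each individual graph with regular ball growth.

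## 1. Introduction

Consider $m$ nodes of a connected undirected graph that jointly solve

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n f_{i,j}(x),\tag{1}$$

where $f$ is strongly convex and node $i$ holds the smooth convex components $f_{i,1},\dots,f_{i,n}$. An algorithm is charged for communication rounds, for parallel computation time, and for its total number of local incremental first-order oracle (LIFO) calls.

Liu et al. (2024) showed that, when an adversary places the data, time and communication can be optimized together. Their method CESAR needs $\tilde O(\sqrt{\kappa/\gamma})$ rounds, where $\gamma$ is the spectral gap. For equally smooth components its computation time is $\tilde O(T_0)$, where

$$T_0\triangleq n+\sqrt{n\bar\kappa/m}+\sqrt\kappa .$$

The middle term improves on earlier decentralized methods by a factor $\sqrt m$.

In many applications, however, the data are i.i.d. or come from shuffling one dataset, and far fewer rounds may suffice. On a star whose nodes store extra samples, Lee et al. (2017) need only $\tilde O(1+\sqrt{\bar\kappa/n})$ rounds. Their time is $\tilde O(n+\sqrt{n\bar\kappa})$, so the factor $\sqrt m$ is lost. They asked whether time and communication can be optimal simultaneously, and showed that they can when $\bar\kappa\ll n$.

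In this paper we show that in general they cannot, and we find the exchange rate. For shuffled data and any time budget $T\ge T_0$, the optimal number of rounds over networks with spectral gap $\gamma$ is

$$\tilde\Theta\left(\min\left\{\sqrt{\frac\kappa\gamma},\ \ \frac1{\sqrt\gamma}+\sqrt{\frac{\bar\kappa}{n\sqrt\gamma}}+\frac{\bar\kappa}{T}\right\}\right).\tag{2}$$

The coupling term $\bar\kappa/T$ does not depend on the network. Our results have three further consequences.

- On every graph, the time and LIFO complexity of CESAR are attainable in $\tilde O(D+\sqrt{m\bar\kappa/n})$ rounds. On a ring this saves a factor of up to $\sqrt{mn}$.
- On every graph, an algorithm with $R\ll\sqrt\kappa$ rounds and time $T$ has $RT=\tilde\Omega(\bar\kappa)$. On a star with $\kappa=\bar\kappa=mn$ and $n\ge m$, either $\tilde O(\sqrt m)$ rounds or time $\tilde O(n)$ is achievable, but the product of the two costs is always $\tilde\Omega(mn)$.
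- With caches, one rule describes the frontier of every graph with regular ball growth. For each $h$ between $\sqrt{\bar\kappa/(mn)}$ and $\sqrt\kappa$, a node must be able to poll $\bar\kappa/h^2$ components using a $1/h$ fraction of both budgets.

The upper bounds come from *nested stochastic optimization with reused samples* (NESTOR). This accelerated method needs a batch of size $\bar\kappa/h^2$ only $\tilde O(h)$ times, for all these $h$ at once.

## 2. Preliminaries and Related Work

### 2.1. Preliminaries

Throughout, $m\ge2$, $N=mn$, $\|\cdot\|$ is the Euclidean norm, and $x^*$ minimizes $f$.

**Assumption 2.1.** Each $f_{i,j}$ is convex and $L_{i,j}$-smooth. The function $f$ is $L$-smooth and $\mu$-strongly convex.

We write $\bar L=\frac1N\sum_{i,j}L_{i,j}$ and

$$\kappa=\frac L\mu,\qquad\bar\kappa=\frac{\bar L}\mu,\qquad h_\star=\max\{1,\sqrt{\bar\kappa/N}\}.$$

We may assume $\kappa\le\bar\kappa\le N\kappa$ (Liu et al., 2024, Proposition A.1). Hence $h_\star\le\sqrt\kappa$.

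Let $D$ be the diameter of the graph. For real $r\ge0$, let $V^+(r)$ and $V^-(r)$ be the largest and smallest number of nodes in a closed ball of radius $r$.

A mixing matrix is a symmetric $W$, supported on the edges and the diagonal, with $0\preceq W\preceq I$ and $W\mathbf 1=\mathbf 1$. If $1-\lambda_2(W)\ge\gamma$, then $D=O(\log m/\sqrt\gamma)$. Indeed, a Chebyshev polynomial in $W$ of that degree is within $1/(2m)$ of $\mathbf 1\mathbf 1^\top/m$, so it has no zero entry.

**Definition 2.2.** An $(R,T)$-algorithm knows the graph and the parameters and has shared randomness. It follows a schedule of at most $R$ rounds and $T$ computation steps.

- In a round, neighbors exchange arbitrary messages.
- In a computation step, each node may obtain the value and gradient of one stored component at any point.

The schedule may depend on the randomness but not on oracle answers. Components do not move between nodes. The algorithm finds an *$\epsilon$-solution* if, with probability at least $0.9$, all nodes output points $\hat x$ with $\|\hat x-x^*\|\le\epsilon\|x^*\|$.

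We consider two ways of storing the data. Probabilities include the randomness of the storage.

**Assumption 2.3 (shuffled data).** All $L_{i,j}$ equal $\bar L$, and $N$ fixed functions are assigned to the slots $(i,j)$ by a uniformly random bijection.

This covers i.i.d. data, by conditioning on the unordered sample. No similarity of local Hessians is assumed.

**Assumption 2.4 (cached data).** The partition and the $L_{i,j}$ are arbitrary. Each node also stores $c\ge n$ components, drawn independently from the whole dataset with probabilities $L_{i,j}/(N\bar L)$.

We take $\epsilon\le1/4$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(Nd\bar\kappa\log(1/\epsilon))$. Optimality statements refer to constant $\epsilon$ and allow both budgets to change by such factors.

### 2.2. Related Work

For adversarial partitions, optimal rates were found by Scaman et al. (2017) and Hendrikx et al. (2021) in terms of local condition numbers, and by Ye et al. (2023) and Liu et al. (2024) in terms of global ones. Their lower bounds treat each resource separately.

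For random data, the closest work is Lee et al. (2017), who introduced extra local samples and proved a $\tilde\Omega(\sqrt{\bar\kappa/n})$ round lower bound for a class of first-order methods. Shamir (2016) dispensed with the extra samples for least squares. Arjevani & Shamir (2015) and Hendrikx et al. (2020) exploit similarity of local functions but count only rounds.

Joint limits on computation and communication are known for stochastic oracles, with intermittent communication (Woodworth et al., 2021; Novoselov et al., 2026) and on networks (Tyurin & Richtárik, 2024; Kluger et al., 2026). Woodworth et al. (2021) point out that variance reduction on finite sums escapes their lower bound. To our knowledge, no matching time–communication trade-off was known for (1).

**Table 1.** Complexities when all $L_{i,j}=\bar L$, without logarithmic factors.

| Method | Data and network | Computation time | Rounds |
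|---|---|---|---|
| Mudag (Ye et al., 2023) | any | $n\sqrt\kappa$ | $\sqrt{\kappa/\gamma}$ |
| CESAR (Liu et al., 2024) | any | $T_0$ | $\sqrt{\kappa/\gamma}$ |
| DASVRG (Lee et al., 2017) | extra samples, star | $n+\sqrt{n\bar\kappa}$ | $1+\sqrt{\bar\kappa/n}$ |
| NESTOR (Theorem 3.6) | shuffled, any graph | $T_0+\bar\kappa/R$ | any $R\ge D+\sqrt{D\bar\kappa/n}$ |
| Lower bound (Corollary 4.2) | shuffled, any graph | $T_0+\bar\kappa/R$ | any $R\ll\sqrt\kappa$ |

Several of our ingredients come from earlier work.

- Nested gradient estimators are due to Zhou et al. (2018), in the nonconvex setting. Our damping is related to Katyusha momentum (Allen-Zhu, 2017) and to the momentum damping of Carmon et al. (2022).
- The outer loop is an accelerated proximal point method (Frostig et al., 2015; Lin et al., 2018). Adding noise so that samples can be reused is due to Jin et al. (2025).
- Simulating i.i.d. samples from a permutation appears in Lee et al. (2017).
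- Our hard instance builds on the randomly oriented, flattened chains of Woodworth & Srebro (2016) and on the probabilistic progress argument of Woodworth et al. (2021). Subdivided expanders were used by Kovalev et al. (2026); see also Yarmoshik & Klimenko (2026).

The main new ingredients are the accelerated recursion of Lemma 3.4, its embeddings in a network, and the joint lower bound of Theorem 4.1.

## 3. The Algorithm and Main Results

### 3.1. The Algorithm

A *sample* is the random function $\phi=(\bar L/L_{i,j})f_{i,j}$, chosen with probability $L_{i,j}/(N\bar L)$. It is convex and $\bar L$-smooth, and $\mathbb E\phi=f$.

NESTOR has one free parameter $h_0\ge1$. We set

$$Q=\left\lceil2\log_2\big(1600\,d\kappa^3\ln(2\sqrt\kappa/\epsilon)\big)\right\rceil,\quad P=5184\,Q\big(\log_2(36\sqrt\kappa)+9\big)^3,\quad\lambda=Ph_0^2\mu .$$

If $\lambda>L$, then $\sqrt\kappa=\tilde O(h_0)$, and we simply run Nesterov's method with full gradients. Otherwise we set

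$$K=\left\lceil\log_2\big(18\sqrt{L/\lambda}\big)\right\rceil,\quad\theta=1-\beta=\frac1{K+9},\quad a_k=\frac3{(2\beta)^{k}},\quad b_k=\left\lceil\frac{8a_k^2\bar L}{\lambda\theta^2}\right\rceil .$$

The algorithm draws a *deck* once, at the start. The deck consists of $Q$ complete binary trees of depth $K$. Each vertex $\omega$ of depth $k$ carries a batch $B_\omega$ of $b_k$ samples, and all samples are independent. Define

$$\Delta_\omega(x,y)=\frac1{b_k}\sum_{\phi\in B_\omega}\big(\nabla\phi(x)-\nabla\phi(y)\big)+\lambda(x-y).$$

**Algorithm 1.** $\mathrm{Nest}(\omega;A,y,z,g)$, for a vertex $\omega$ of depth $k$.

1. If $k=K$, set
$$a=\frac{a_K}\beta,\qquad x=\frac{Ay+az}{A+a},\qquad\bar z=\tilde z=z-\frac a\lambda\big(g+\Delta_\omega(x,y)\big).$$
2. If $k<K$, let $\omega_1,\omega_2$ be the children of $\omega$ and compute
$$\begin{aligned}&(\bar z_1,z_1)=\mathrm{Nest}(\omega_1;A,y,z,g),\\&A_1=A+a_{k+1},\qquad y_1=(Ay+a_{k+1}\bar z_1)/A_1,\\&(\bar z_2,\tilde z)=\mathrm{Nest}\big(\omega_2;A_1,y_1,z_1,g+\Delta_\omega(y_1,y)\big),\qquad\bar z=(\bar z_1+\bar z_2)/2.\end{aligned}$$
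3. Return $\bar z$ and $z^+=\theta z+\beta\tilde z$.

**Algorithm 2.** NESTOR.

1. Draw the deck. Set $x_0=w_0=0$, $\rho=\sqrt{\mu/(2\lambda)}$ and $I=\lceil\frac4\rho\ln(2\sqrt\kappa/\epsilon)\rceil$.
2. For $t=0,\dots,I-1$:
   - Set $y=w_t$.
   - For each of the $Q$ trees in turn, compute $(\bar z,z^+)=\mathrm{Nest}(\mathrm{root};1,y,y,\nabla f(y)+\lambda(y-w_t))$ and replace $y$ by $(y+3\bar z)/4$.
   - Draw $\xi_t$ uniformly from the centered ball of radius $\sigma_t=\frac\rho4(1-\frac\rho4)^t\|\nabla f(0)\|/L$.
   - Set $x_{t+1}=y+\xi_t$ and $w_{t+1}=x_{t+1}+\frac{1-\rho}{1+\rho}(x_{t+1}-x_t)$.
3. Broadcast $x_I$.

A leaf takes one accelerated step. An inner vertex refreshes the gradient estimate between its two halves. Every call then undoes a fraction $\theta$ of its own move. This damping pays for the variance at the next scale, and costs only a constant factor over all $K$ scales.

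A *pass* is one full gradient followed by the traversal of one tree. When $\lambda>L$, a pass is just one full gradient.

### 3.2. The Complexity Analysis

#### 3.2.1. Cost of One Pass

The first lemma shows that frequently used batches are small.

**Lemma 3.1.** *Suppose $\lambda\le L$, and let $h_k=2^kh_0$. For $0\le k\le K$,*

$$h_k\le\sqrt\kappa\qquad\text{and}\qquad Qb_k\le\frac{\bar\kappa}{4(K+1)h_k^2}.$$

*The deck has at most $\bar\kappa/(2h_0h_k)$ samples at depth $k$ or more. In particular, if $h_0\ge h_\star$, a pass makes at most $2N$ LIFO calls.*

Small batches can be served by small neighborhoods. In both of the following implementations, every message consists of $O(1)$ vectors.

**Lemma 3.2.** *Under Assumption 2.3, let $h_\star\le h_0\le R/D$. Suppose that $h_0\ge\bar\kappa/(nR)$ or $R\ge D\sqrt\kappa$. A deck with the correct distribution can be chosen so that, with probability at least $0.95$, every pass takes $\tilde O(R/h_0)$ rounds and $\tilde O(n+\sqrt\kappa/h_0)$ computation steps.*

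**Lemma 3.3.** *Under Assumption 2.4, let $h_0=h_\star$. Suppose that $R\ge Dh_\star$, $T\ge T_0$ and*

$$V^-\!\left(\frac Rh\right)\min\left\{c,\frac Th\right\}\ge\frac{\bar\kappa}{h^2}\qquad\text{whenever }\ \frac RD<h\le\sqrt\kappa.\tag{3}$$

*A deck with the correct distribution can be chosen so that every pass takes $\tilde O(R/h_0)$ rounds and $\tilde O(T/h_0)$ computation steps.*

#### 3.2.2. Convergence Analysis

Let $G$ be $f+\frac\lambda2\|\cdot\|^2$ plus any affine function. Its Bregman divergence

$$\mathrm{Br}(y,x)=G(y)-G(x)-\langle\nabla G(x),y-x\rangle$$

does not depend on the affine part. For a fixed $u\in\mathbb R^d$, define

$$\Phi_G(A,y,z)=A\big(G(y)-G(u)\big)+\tfrac\lambda2\|z-u\|^2.$$

**Lemma 3.4.** *Let $A\ge1$ and $(\bar z,z^+)=\mathrm{Nest}(\omega;A,y,z,\nabla G(y))$, where $\omega$ has depth $k$. Put $A^+=A+a_k$ and $y^+=(Ay+a_k\bar z)/A^+$. Taking expectations over the batches in the subtree of $\omega$,*

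$$\mathbb E\Big[\Phi_G(A^+,y^+,z^+)+\theta\,\mathrm{Br}(y,y^+)+\tfrac{\lambda\theta}2\big(\|z^+-z\|^2+\|\bar z-z\|^2\big)\Big]\le\Phi_G(A,y,z).$$

The coefficients are the same at every depth, so nesting does not cost a factor exponential in $K$.

**Theorem 3.5.** *Under Assumption 2.1, NESTOR makes $\tilde O(h_0\log(1/\epsilon))$ passes. With probability at least $0.95$, its output $\hat x$ satisfies $\|\hat x-x^*\|\le\epsilon\|x^*\|$.*

#### 3.2.3. Upper Complexity Bounds

**Theorem 3.6.** *Under Assumptions 2.1 and 2.3, on any connected graph and for any $R\ge D+\sqrt{D\bar\kappa/n}$, NESTOR finds an $\epsilon$-solution in $\tilde O(R\log(1/\epsilon))$ rounds. Its computation time and LIFO complexity are*

$$\tilde O\left(\Big(T_0+\frac{\bar\kappa}R\Big)\log\frac1\epsilon\right)\qquad\text{and}\qquad\tilde O\left(\Big(N+\sqrt{N\bar\kappa}+\frac{m\bar\kappa}R\Big)\log\frac1\epsilon\right).$$

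*For any $R\ge D\sqrt\kappa$, the same bounds hold without the terms containing $\bar\kappa/R$.*

At $R=D+\sqrt{m\bar\kappa/n}$ both extra terms are absorbed. This gives the comparison with CESAR stated in the introduction.

**Theorem 3.7.** *Under Assumptions 2.1 and 2.4, suppose that $R\ge Dh_\star$, $T\ge T_0$ and (3) hold. Then NESTOR finds an $\epsilon$-solution with $\tilde O(R\log(1/\epsilon))$ rounds, computation time $\tilde O(T\log(1/\epsilon))$ and $\tilde O((N+\sqrt{N\bar\kappa})\log(1/\epsilon))$ LIFO calls.*

## 4. The Lower Bounds and Discussion

We say that an algorithm has *storage $s$* if each node holds at most $s$ distinct components, assigned independently of the functions themselves. The algorithm may design this assignment and may replicate components. Shuffled data have $s=n$, and cached data have $s=n+c$. Put $\Lambda=1000\log_2(8m)$.

**Theorem 4.1.** *Fix a connected graph, parameters $1\le\kappa\le\bar\kappa\le N\kappa$ and budgets $R,T$. There is a dimension $d\le\mathrm{poly}(N,\kappa)\log(T+2)$ with the following property. Suppose an $(R,T)$-algorithm with storage $s$ finds a $\frac14$-solution of every instance of Assumption 2.1 in which all $L_{i,j}=\bar L$. Then*

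$$V^-(R)\min\{s,T\}\ge0.8N,\tag{4}$$

*and*

$$V^+\!\left(\frac{\Lambda R}h\right)\min\left\{s,\left\lfloor\frac{\Lambda T}h\right\rfloor\right\}>\frac{\bar\kappa}{2h^2}\qquad\text{whenever }\ \max\{\Lambda,h_\star\}\le h\le\sqrt\kappa.\tag{5}$$

Inequality (5) is the converse of (3), and it requires no linear-span assumption. We call an algorithm as in the theorem *successful*.

**Corollary 4.2 (every graph).** *Every successful algorithm has $T\ge T_0/(4\Lambda)$. With shuffled data and $R\le\sqrt\kappa/(2\Lambda)$, it also has*

$$RT\ge\frac{\bar\kappa}{10\Lambda^2}.$$

The time in Theorem 3.6 is therefore optimal on every graph in this range of $R$. If $\bar\kappa=\tilde O(\kappa)$, it is optimal for all admissible $R$, since $\bar\kappa/R=\tilde O(T_0)$ outside the range.

**Corollary 4.3 (the frontier for a given spectral gap).** *Let the data be shuffled, $\gamma\in[m^{-2},1]$ and $T\ge T_0$. On every $m$-node network with spectral gap at least $\gamma$, the number of rounds in (2) suffices with computation time $\tilde O(T)$. On some such network, every successful algorithm with time $T$ needs that many rounds.*

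A graph has *$\alpha$-regular growth*, for $\alpha\ge1$, if $V^+(r)\le V^-(\alpha r)$ for all $r$. Vertex-transitive graphs have $\alpha=1$, paths and stars have $\alpha=2$, and $\alpha=D$ always works.

**Corollary 4.4 (the frontier for a given graph).** *Let $m\ge4$ and let the graph have $\alpha$-regular growth. If some $(R,T)$-algorithm with storage $2n$ is successful, then the budgets $(24\alpha\Lambda R,\,4\Lambda T)$ satisfy the hypotheses of Theorem 3.7 with $c=n$.*

For vertex-transitive graphs, write $V=V^+=V^-$. The optimal time at a feasible round budget $R$ is then

$$\tilde\Theta\left(T_0+\sup_{R/D<h\le\sqrt\kappa}\frac{\bar\kappa}{h\,V(R/h)}\right),$$

where an empty supremum is zero. On a torus of fixed dimension $p$ with $R<D\sqrt\kappa$, the supremum has order $\frac{\bar\kappa}R\min\{1,\sqrt\kappa/R\}^{p-1}$. The global condition number thus marks the budget at which geometry starts to affect the exchange rate.

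Our bounds also settle finite-sum optimization with intermittent communication when storage is free.

**Corollary 4.5 (full replication).** *Suppose every node of the complete graph stores all $N$ components. For $1\le R\le\sqrt\kappa/(2\Lambda)$, the optimal computation time is $\tilde\Theta(T_0+\min\{\bar\kappa/R,\sqrt{N\bar\kappa}\})$.*

The trade-off therefore persists even when all nodes hold identical data.

## 5. Conclusion

Once data are placed at random, computation time and communication can no longer be optimized separately, and we have characterized their joint frontier up to logarithmic factors.

Some questions remain. Our lower bounds are at constant accuracy and do not match the factor $\log(1/\epsilon)$. Without caches, we assume a common smoothness bound, and we do not show that the LIFO count is optimal along the whole frontier. NESTOR also routes messages along shortest paths, and we do not know whether pure gossip can match it.

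## References

Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.

Bollobás, B. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 1988.

Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., and Sidford, A. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.

Frostig, R., Ge, R., Kakade, S., and Sidford, A. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., and Massoulié, L. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

Hendrikx, H., Bach, F., and Massoulié, L. An optimal algorithm for decentralized finite-sum optimization. *SIAM Journal on Optimization*, 2021.

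Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

Kluger, N., Attia, A., and Koren, T. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.

Kovalev, D., Kupavskii, A., Rogozin, A., and Yarmoshik, D. On the complexity of decentralized optimization via global function parameters. *Uspekhi Mat. Nauk*, 81(3), 2026.

Lee, J. D., Lin, Q., Ma, T., and Yang, T. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017. Earlier version: arXiv:1507.07595.

Lin, H., Mairal, J., and Harchaoui, Z. Catalyst acceleration for first-order convex optimization: From theory to practice. *JMLR*, 2018.

Liu, Y., Chen, L., and Luo, L. Decentralized convex finite-sum optimization with better dependence on condition numbers. *ICML*, 2024.

Novoselov, K., Dorn, Y., Dvinskikh, D., and Gasnikov, A. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

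Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

Shamir, O. Without-replacement sampling for stochastic gradient methods. *NIPS*, 2016.

Tyurin, A. and Richtárik, P. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

Woodworth, B., Bullins, B., Shamir, O., and Srebro, N. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

Yarmoshik, D. and Klimenko, M. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

Ye, H., Luo, L., Zhou, Z., and Zhang, T. Multi-consensus decentralized accelerated gradient descent. *JMLR*, 2023.

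Zhou, D., Xu, P., and Gu, Q. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## Appendix Outlines

Appendix A bounds the cost of a pass. Appendix B proves convergence and the upper bounds. Appendix C proves the lower bound and its corollaries.

## A. The Proofs in Section 3.2.1

A full gradient takes $n$ computation steps and at most $2D$ rounds, which fits the budgets of Lemmas 3.2 and 3.3. It remains to treat the trees, so we assume $\lambda\le L$.

### A.1. Proof of Lemma 3.1

Since $\beta^{-1}=1+\frac1{K+8}$, we have $\beta^{-K-1}\le3$. Hence

$$3\cdot2^{-k}\le a_k\le a_k/\beta\le9\cdot2^{-k},\qquad18\sqrt{L/\lambda}\le2^K\le36\sqrt{L/\lambda}.\tag{6}$$

This gives $h_K\le36\sqrt{\kappa/P}\le\sqrt\kappa$. The quantity rounded up in $b_k$ is at least $72\cdot81/36^2>1$, so rounding at most doubles it. Therefore

$$b_k\le\frac{1296(K+9)^2\bar L}{4^k\lambda}=\frac{1296(K+9)^2}{P}\cdot\frac{\bar\kappa}{h_k^2}.$$

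The bound on $Qb_k$ follows from $P\ge5184\,Q(K+9)^3$. Finally,

$$\sum_{j\ge k}2^jQb_j\le\sum_{j\ge k}\frac{\bar\kappa}{4h_0h_j}\le\frac{\bar\kappa}{2h_0h_k}.$$

Each sample of a tree is evaluated twice, so a pass makes at most $N+\bar\kappa/h_0^2$ calls. ∎

### A.2. Proof of Lemma 3.2

Fix a hub node, which runs Algorithms 1 and 2. Set $m_k=m$ if $h_k\le R/D$, and $m_k=\lceil R/h_k\rceil\le D$ otherwise. Let $U_k$ be the first $m_k$ nodes in a breadth-first search from the hub.

The sets $U_k$ are nested and decreasing. Each lies within distance $\min\{D,m_k-1\}\le R/h_k$ of the hub. Moreover,

$$nm_k\ge\frac{\bar\kappa}{h_0h_k}.\tag{7}$$

In the first case, (7) follows from $h_k\ge h_0\ge h_\star$. The second case occurs only if $R<D\sqrt\kappa$, and then (7) follows from $h_0\ge\bar\kappa/(nR)$.

**Choosing the deck.** Using shared randomness, assign a slot to each sample position, in order of decreasing depth. Suppose $u$ slots have been used and the current position has depth $k$.

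- With probability $u/N$, choose a uniformly random used slot.
- Otherwise, choose a uniformly random unused slot on the nodes of $U_k$.

By Lemma 3.1 and (7), $u\le nm_k/2$, so this rule is well defined. All slots used so far lie in $U_k$.

Condition on the previous choices and on the contents of the used slots. The content of any unused slot is then uniform over the $N-u$ components not yet seen. Hence each of the $N$ components is selected with probability exactly $1/N$, and the samples are i.i.d. uniform.

**Balancing the load.** Given the past, a position of depth $k$ is assigned to a given node with probability at most

$$\frac nN+\frac n{nm_k/2}\le\frac3{m_k}.$$

The number $X$ of positions of one batch assigned to that node thus satisfies $\mathbb E2^X\le e^{3b_k/m_k}$. By Markov's inequality,

$$\mathbb P\big(X>5b_k/m_k+\log_2(1/\delta)\big)\le\delta.$$

Take $\delta=(20mQ2^{K+1})^{-1}$ and a union bound over all batches and nodes. With probability at least $0.95$, all loads are $\tilde O(1+b_k/m_k)$. Otherwise the algorithm aborts.

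**Counting the cost.** To evaluate $\Delta_\omega$, the hub sends two points down the search tree on $U_k$, and the gradient differences are summed on the way back. The $2^k$ batches of depth $k$ take at most $2^k\cdot2R/h_k=2R/h_0$ rounds. By Lemma 3.1 and (7), they take

$$\tilde O\left(2^k+\frac{2^kb_k}{m_k}\right)=\tilde O\left(\frac{\sqrt\kappa}{h_0}+n\right)$$

computation steps. Summing over $k\le K$ finishes the proof. ∎

### A.3. Proof of Lemma 3.3

The inequality in (3) also holds for $h_\star\le h\le R/D$, since its left side is then at least $Nh_\star/h\ge\bar\kappa/h^2$. So it holds at every $h_k$.

We assign distinct cache entries to all sample positions, without looking at their contents. The deck then has the correct distribution.

We use a standard consequence of the integrality of flows. A nonnegative matrix with integer row sums can be rounded to an integer matrix with the same row sums, such that each entry and each column sum is rounded up or down.

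**Cells.** Let $r_k=R/h_k$. Choose a maximal set of centers with pairwise distances greater than $2r_k$, and assign each node to a nearest center. Each resulting *depth-$k$ cell* lies within distance $2r_k$ of its center and contains the ball of radius $r_k$ around it. It therefore has at least $V^-(r_k)$ nodes.

**Assigning vertices to cells.** Let $\delta_k$ be the maximum, over depth-$k$ cells $C$, of the number of depth-$k$ vertices assigned to $C$ divided by $|C|$. Put all $Q$ roots in one cell, so that $\delta_0\le Q/V^-(r_0)$.

For a depth-$k$ vertex in cell $C$, distribute its two children fractionally, giving $2|C\cap C'|/|C|$ to each depth-$(k+1)$ cell $C'$. In total, $C'$ receives at most $2\delta_k|C'|$. After rounding, each child lies in a cell that meets its parent's cell, and

$$\delta_{k+1}\le2\delta_k+1/V^-(r_{k+1}).$$

By (3), $1/V^-(r_k)\le ch_k^2/\bar\kappa$. Since $h_{k+1}^2=4h_k^2$, induction gives $\delta_k\le2Qch_k^2/\bar\kappa$.

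**Assigning cache entries.** Let each batch take $b_k/|C|$ entries from every node of its cell $C$. By Lemma 3.1, the total demand at a node is at most $\sum_k\delta_kb_k\le c/2$. After a second rounding, no cache is exceeded, and each batch uses at most $\lceil b_k/|C|\rceil$ entries per node.

**Counting the cost.** Each call of Nest is executed by the center of its cell. The centers of a depth-$k$ vertex and of its child are within distance $3r_k$. Evaluating the batch and communicating with the children thus take $O(R/h_k)$ rounds. By (3), they take at most $2\lceil b_k/|C|\rceil\le2+2T/h_k$ computation steps.

There are $2^k=h_k/h_0$ vertices of depth $k$, and $h_k\le\sqrt\kappa\le T$. Each depth therefore costs $O(R/h_0)$ rounds and $O(T/h_0)$ steps. ∎

## B. The Proofs in Sections 3.2.2 and 3.2.3

### B.1. Proof of Lemma 3.4

A convex $\bar L$-smooth function satisfies

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2\bar L\big(\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\big).$$

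So, for points $x,y$ that do not depend on $B_\omega$, the error $e=\Delta_\omega(x,y)-\nabla G(x)+\nabla G(y)$ obeys

$$\mathbb Ee=0,\qquad\mathbb E\|e\|^2\le\frac{2\bar L}{b_k}\mathrm{Br}(y,x).\tag{8}$$

**The effect of damping.** Define the undamped state by $\tilde A=A+a_k/\beta$ and $\tilde A\tilde y=Ay+(a_k/\beta)\bar z$, together with $\tilde z$. Write $\Phi,\tilde\Phi,\Phi^+$ for the potentials of the initial, undamped and final states. We have

$$(A^+,A^+y^+,z^+)=\theta(A,Ay,z)+\beta(\tilde A,\tilde A\tilde y,\tilde z).$$

Consequently,

$$\begin{aligned}\theta AG(y)+\beta\tilde AG(\tilde y)-A^+G(y^+)&=\theta A\,\mathrm{Br}(y,y^+)+\beta\tilde A\,\mathrm{Br}(\tilde y,y^+),\\\theta\|z-u\|^2+\beta\|\tilde z-u\|^2-\|z^+-u\|^2&=\tfrac\theta\beta\|z^+-z\|^2.\end{aligned}$$

Since $A\ge1$, these identities give

$$\Phi^++\theta\,\mathrm{Br}(y,y^+)+\tfrac{\lambda\theta}2\|z^+-z\|^2\le\theta\Phi+\beta\tilde\Phi.$$

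The lemma at depth $k$ therefore follows from

$$\mathbb E\left[\tilde\Phi+\frac{\lambda\theta}{2\beta}\|\bar z-z\|^2\right]\le\Phi.\tag{9}$$

We prove (9) by downward induction on $k$, for all $G$ simultaneously. Note that $\theta\le1/9$ and $1/\beta\le9/8$.

**Leaves.** Here $\tilde z=z-\frac a\lambda(\nabla G(x)+e)$ and $\tilde y=x+\frac a{\tilde A}(\tilde z-z)$. The function $G$ is $2L$-smooth, and $2La^2\le\lambda/2$ by (6). Hence

$$\tilde AG(\tilde y)\le\tilde AG(x)+a\langle\nabla G(x),\tilde z-z\rangle+\tfrac\lambda4\|\tilde z-z\|^2.$$

Convexity and the identity $A(x-y)=a(z-x)$ give

$$\tilde AG(x)\le AG(y)+aG(u)+a\langle\nabla G(x),z-u\rangle-A\,\mathrm{Br}(y,x).$$

The update of $z$ gives

$$\tfrac\lambda2\|\tilde z-u\|^2=\tfrac\lambda2\|z-u\|^2-a\langle\nabla G(x)+e,\tilde z-u\rangle-\tfrac\lambda2\|\tilde z-z\|^2.$$

Adding the three relations,

$$\tilde\Phi\le\Phi-a\langle e,\tilde z-u\rangle-\tfrac\lambda4\|\tilde z-z\|^2-\mathrm{Br}(y,x).$$

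Now $\mathbb E\langle e,z-u\rangle=0$, and

$$a|\langle e,\tilde z-z\rangle|\le\tfrac\lambda8\|\tilde z-z\|^2+\tfrac{2a^2}\lambda\|e\|^2.$$

By (8) and the choice of $b_K$, the last term has expectation at most $\mathrm{Br}(y,x)$. Since $\bar z=\tilde z$ and $\frac\theta{2\beta}\le\frac18$, we obtain (9).

**Inner vertices.** Put $a=a_{k+1}$ and $\Phi_1=\Phi_G(A_1,y_1,z_1)$. Because $2a=a_k/\beta$, the state after the second child is exactly $(\tilde A,\tilde y,\tilde z)$. The lemma for the first child gives

$$\mathbb E\Big[\Phi_1+\theta\,\mathrm{Br}(y,y_1)+\tfrac{\lambda\theta}2\big(\|z_1-z\|^2+\|\bar z_1-z\|^2\big)\Big]\le\Phi.\tag{10}$$

The second child receives $\nabla G(y_1)+e$, where $e$ is the error of $\Delta_\omega(y_1,y)$. This is the exact gradient at $y_1$ of $G'=G+\langle e,\cdot\rangle$.

Condition on the first subtree and on $B_\omega$, and apply the lemma to the second child and $G'$. Since $\Phi_{G'}(A,y,z)=\Phi_G(A,y,z)+A\langle e,y-u\rangle$, we get

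$$\mathbb E\Big[\tilde\Phi+\tfrac{\lambda\theta}2\|\bar z_2-z_1\|^2\Big]\le\mathbb E\big[\Phi_1-a\langle e,\bar z_2-u\rangle\big].$$

Here $\mathbb E\langle e,z_1-u\rangle=0$, and

$$a|\langle e,\bar z_2-z_1\rangle|\le\frac{\lambda\theta}{16}\|\bar z_2-z_1\|^2+\frac{4a^2}{\lambda\theta}\|e\|^2.$$

By (8) and $a\le a_k$, the last term has expectation at most $\theta\,\mathbb E\,\mathrm{Br}(y,y_1)$. Combining with (10),

$$\mathbb E\tilde\Phi\le\Phi-\frac78\cdot\frac{\lambda\theta}2\,\mathbb E\big[\|z_1-z\|^2+\|\bar z_1-z\|^2+\|\bar z_2-z_1\|^2\big].$$

The three differences in the bracket add up to $2(\bar z-z)$, so the bracket is at least $\frac43\|\bar z-z\|^2$. Since $\frac78\cdot\frac43\ge\frac98\ge\frac1\beta$, we obtain (9). ∎

### B.2. Proof of Theorem 3.5

If $\lambda>L$, Nesterov's method needs $O(\sqrt\kappa\log(\kappa/\epsilon))$ gradients, which is within the bound. If $\nabla f(0)=0$, the algorithm stays at $x^*=0$. Assume that neither holds. The number of passes is $IQ=\tilde O(h_0\log(1/\epsilon))$.

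**One proximal problem.** Fix $w$, and let $\mathrm{prox}(w)$ minimize $G=f+\frac\lambda2\|\cdot-w\|^2$. Apply Lemma 3.4 at a root, with $u=\mathrm{prox}(w)$, $A=1$ and $z=y$. Strong convexity gives

$$4\,\mathbb E[G(y^+)-G(u)]\le G(y)-G(u)+\tfrac\lambda2\|y-u\|^2\le2\big(G(y)-G(u)\big).$$

So each of the $Q$ independent trees halves the expected gap. The initial gap is at most $f(w)-f(x^*)\le\frac L2\|w-x^*\|^2$. The result $Y(w)$ of the $Q$ passes therefore satisfies

$$\mathbb E_{\rm deck}\|Y(w)-\mathrm{prox}(w)\|\le2^{-Q/2}\sqrt\kappa\,\|w-x^*\|.\tag{11}$$

**The ideal process.** Consider Algorithm 2 with $Y$ replaced by $\mathrm{prox}$. This process does not depend on the deck.

The Moreau envelope $M(w)=\min_x\{f(x)+\frac\lambda2\|x-w\|^2\}$ is $\lambda$-smooth and $\frac\mu2$-strongly convex. Its minimizer is $x^*$, and $\mathrm{prox}(w)=w-\nabla M(w)/\lambda$. Define $z_0=0$, $z_{t+1}=x_t+(x_{t+1}-x_t)/\rho$ and

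$$E_t=M(x_t)-M(x^*)+\tfrac\mu4\|z_t-x^*\|^2.$$

Then $w_t=(x_t+\rho z_t)/(1+\rho)$.

Suppose first that $\xi_t=0$, and write $g=\nabla M(w_t)$. Then $M(x_{t+1})\le M(w_t)-\|g\|^2/(2\lambda)$ and $z_{t+1}=\rho w_t+(1-\rho)z_t-g/(\lambda\rho)$. Expanding the square and using convexity of $\|\cdot\|^2$,

$$\begin{aligned}E_{t+1}\le{}&\rho\Big[M(w_t)+\langle g,x^*-w_t\rangle+\tfrac\mu4\|w_t-x^*\|^2\Big]-M(x^*)\\&+(1-\rho)\Big[M(w_t)+\langle g,x_t-w_t\rangle+\tfrac\mu4\|z_t-x^*\|^2\Big]\le(1-\rho)E_t.\end{aligned}$$

The noise moves $x_{t+1}$ by $\xi_t$ and $z_{t+1}$ by $\xi_t/\rho$. The function $\sqrt{M-M(x^*)}$ is $\sqrt{\lambda/2}$-Lipschitz, and $\sqrt{\mu/4}/\rho=\sqrt{\lambda/2}$. So in general

$$\sqrt{E_{t+1}}\le(1-\rho/2)\sqrt{E_t}+\sqrt\lambda\,\sigma_t.$$

We have $E_0\le\lambda\|x^*\|^2$ and $\|x^*\|/\kappa\le\|\nabla f(0)\|/L\le\|x^*\|$. Induction gives $\sqrt{E_t/\lambda}\le(1-\rho/4)^t\|x^*\|$. Thus, for every realization of the noise,

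$$\max\{\|x_t-x^*\|,\|w_t-x^*\|\}\le2\sqrt\kappa\,(1-\rho/4)^t\|x^*\|\le\frac{8\kappa^{3/2}}\rho\,\sigma_t.\tag{12}$$

In particular, the ideal process always has $\|x_I-x^*\|\le\epsilon\|x^*\|$.

**Reusing the deck.** Uniform distributions on two balls of radius $\sigma$, with centers at distance $\delta$, have total variation distance at most $d\delta/\sigma$.

For a fixed deck, couple the real and ideal processes step by step. They ever differ with probability at most

$$\sum_{t<I}\frac d{\sigma_t}\,\mathbb E_{\rm ideal}\|Y(w_t)-\mathrm{prox}(w_t)\|.$$

The ideal $w_t$ is independent of the deck, so we may average over the deck using (11) and (12). The result is at most

$$\frac{8Id\kappa^2}\rho\,2^{-Q/2}\le80\,d\kappa^3\ln(2\sqrt\kappa/\epsilon)\,2^{-Q/2}\le0.05,$$

where we used $I\le\frac5\rho\ln(2\sqrt\kappa/\epsilon)$ and $\rho^{-2}\le2\kappa$. ∎

### B.3. Proofs of Theorems 3.6 and 3.7

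For Theorem 3.6, take $h_0=\max\{h_\star,\bar\kappa/(nR)\}$. Since $D\le m$, the hypothesis on $R$ gives

$$D\le R,\qquad D\sqrt{\bar\kappa/N}\le\sqrt{D\bar\kappa/n}\le R,\qquad D\bar\kappa/(nR)\le R.$$

Thus $h_0\le R/D$, and Lemma 3.2 applies. Multiply the costs of one pass by the number of passes in Theorem 3.5. Apart from the factor $\log(1/\epsilon)$, we get $\tilde O(R)$ rounds, time $\tilde O(nh_0+\sqrt\kappa)$ and $\tilde O(Nh_0)$ LIFO calls. These are the stated bounds, and the total failure probability is at most $0.1$. If $R\ge D\sqrt\kappa$, take $h_0=h_\star$ instead.

Theorem 3.7 follows in the same way from Lemma 3.3. ∎

## C. The Proofs in Section 4

### C.1. Proof of Theorem 4.1

We draw the instance at random and fix the algorithm's randomness, including its placement and schedule. The probability bounds below hold for every such choice. We extend the algorithm arbitrarily, within its schedule and storage, to oracle answers that no valid instance produces.

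**Proof of (4).** Let all components equal $\frac\mu2\|x\|^2$. Add $\pm N\mu\langle v,x\rangle$ to one uniformly random component, where $v$ is a fixed unit vector and the sign is uniform. Then $x^*=\mp v$.

Take a node $i$ whose ball of radius $R$ has $V^-(R)$ nodes. In the run without the linear term, this ball queries the special component with some probability $p\le V^-(R)\min\{s,T\}/N$.

If it does not, then after $r$ rounds all nodes within distance $R-r$ of $i$ have the same state in both runs. The output of $i$ is then independent of the sign. So the success probability is at most $p+(1-p)/2$, and success requires $V^-(R)\min\{s,T\}\ge0.8N$.

**Proof of (5).** Suppose that (5) fails for an admissible $h$. Put

$$J=h/\Lambda\ge1,\qquad r=\lfloor R/J\rfloor,\qquad t=\lfloor T/J\rfloor,\qquad\nu=V^+(r)\min\{s,t\}.$$

Then $\nu\le\bar\kappa/(2h^2)\le N/2$. Let $q=\lfloor N/(2\nu)\rfloor$ if $\nu>0$, and $q=N$ otherwise. In both cases,

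$$q\nu/N\le1/2,\qquad N/q\le2\bar\kappa/h^2.\tag{13}$$

Let $\ell=\log_2(8m)$, $H=2\lceil16J\ell\rceil\le0.033h$ and $\eta=1/(64H^3N)$.

*Step 1: the instance.* Take $H$ disjoint blocks of $d_0=\lceil8\eta^{-2}\ln(8mH(T+1))\rceil$ coordinates. Since $H\le\sqrt\kappa$, one dimension of the stated size accommodates every $h$.

Let $v_k$ have independent random entries $\pm d_0^{-1/2}$ on block $k$ and vanish elsewhere. These vectors are orthonormal and independent. Independently, let $S_1,\dots,S_{H-1}$ be independent uniform $q$-element subsets of $[N]$. Define the *links*

$$\psi_k(x)=\tfrac12\big(\langle v_k-v_{k+1},x\rangle-\eta\|x\|\big)_+^2$$

and, for $u\in[N]$, the components

$$\phi_u(x)=2\mu\Big[\tfrac12\|x\|^2-\langle v_1,x\rangle+16H^2\frac Nq\sum_{k:\,u\in S_k}\psi_k(x)\Big].$$

Their average is

$$f(x)=2\mu\Big[\tfrac12\|x\|^2-\langle v_1,x\rangle+16H^2\sum_{k<H}\psi_k(x)\Big].$$

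Each $\psi_k$ has a Lipschitz gradient. Write $a=v_k-v_{k+1}$ and $e=x/\|x\|$. Where $\psi_k>0$, its Hessian is

$$(a-\eta e)(a-\eta e)^\top-\eta\big(\langle a,e\rangle-\eta\big)(I-ee^\top).$$

So the Hessian lies between $-2\eta I$ and $2aa^\top+2\eta^2I$ almost everywhere. Since $\sum_k(v_k-v_{k+1})(v_k-v_{k+1})^\top\preceq4I$, any sum of distinct links has Hessian between $-2H\eta I$ and $9I$.

It follows that each $\phi_u$ is $\mu$-strongly convex. By (13), its smoothness is at most $290\mu H^2N/q\le\bar L$. The smoothness of $f$ is at most $290\mu H^2\le L$. The instance is therefore valid.

*Step 2: the minimizer is spread along the chain.* Write $x_k^*=\langle v_k,x^*\rangle$. The links are positively homogeneous of degree two, so $\langle\nabla f(x^*),x^*\rangle=0$ gives

$$\|x^*\|^2+32H^2\sum_k\psi_k(x^*)=x_1^*,\qquad f(x^*)=-\mu x_1^*.$$

Comparing with $f(\frac1H\sum_kv_k)=-\mu/H$ shows that $x_1^*\ge1/H$. Put $\zeta=\sqrt{x_1^*}$. Then $\|x^*\|\le\zeta$ and $x_1^*\ge\zeta/\sqrt H$. By Cauchy–Schwarz,

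$$x_1^*-x_k^*\le H\eta\zeta+\Big(2H\sum_j\psi_j(x^*)\Big)^{1/2}\le H\eta\zeta+\frac\zeta{4\sqrt H}\le\frac\zeta{2\sqrt H}.$$

Hence

$$x_k^*\ge\frac{\|x^*\|}{2\sqrt H}\qquad\text{for all }k\le H.\tag{14}$$

*Step 3: capped executions.* For $1\le j\le H$, define an execution $\mathcal E_j$ of the algorithm in which each node has a *level*, initially $1$.

- In a round, each node takes the largest level in its closed neighborhood.
- When a node of level $k$ queries $\phi_u$, its level rises to $k+1$ if $k<j$ and $u\in S_k$. The answer is computed from $\phi_u$ after deleting every link whose index is at least the node's updated level.

The execution $\mathcal E_j$ depends only on $v_1,\dots,v_j$ and $S_1,\dots,S_{j-1}$. Induction over the schedule gives the following property.

> **(P)** If a node has level $k$ in $\mathcal E_H$, then at the same moment it has level $\min\{k,j\}$ in $\mathcal E_j$. If $k\le j$, it also has the same state in both executions.

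Indeed, a node whose level is still at most $j$ has received messages only from such nodes, and its oracle answers agree in the two executions. From now on, levels refer to $\mathcal E_H$.

Call the instance *good* if, for all $j$, every point $x$ queried or output by a node of level less than $j$ satisfies $|\langle v_j,x\rangle|\le\eta\|x\|/2$.

By (P), such a point also occurs in $\mathcal E_{j-1}$, which is independent of $v_j$. By Hoeffding's inequality, each point of $\mathcal E_{j-1}$ violates the bound with probability at most $2e^{-d_0\eta^2/8}$. There are at most $m(T+1)$ points for each $j$, so the instance is good with probability at least $3/4$.

On a good instance, all links of index greater than $k$ vanish, together with their gradients, at the queries of a node of level $k$. Link $k$ is included in the answer whenever the queried component contains it. So $\mathcal E_H$ coincides with the real execution.

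*Step 4: progress within a window.* A *window* is an interval of the schedule with at most $r$ rounds and $t$ computation steps. Fix a window, and let $U_j$ be the set of nodes of level at least $j$ at its end.

Let $\Gamma_k$ be the event that the largest level at its start is $k-1$, where $k\le H$. For $j\ge k$, property (P) shows that $\Gamma_k$ and $U_j$ are determined by $\mathcal E_j$.

Work on $\Gamma_k$, and let $k\le j<H$. Call a node a *finder* if its own query raises its level from $j$ to $j+1$ during the window. Every node of $U_{j+1}$ is within distance $r$ of a finder.

A finder belongs to $U_j$, and by (P) it makes its successful query in $\mathcal E_j$ as well. In $\mathcal E_j$, each node queries at most $\min\{s,t\}$ distinct components during the window. The set $S_j$ is independent of $\mathcal E_j$ and contains each component with probability $q/N$. By (13),

$$\mathbb E\big[\,|U_{j+1}|\ \big|\ \mathcal E_j\big]\le V^+(r)\min\{s,t\}\frac qN\,|U_j|\le\tfrac12|U_j|\qquad\text{on }\Gamma_k.$$

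Since $|U_k|\le m$, we get $\mathbb P(U_{k+i}\ne\emptyset\mid\Gamma_k)\le m2^{-i}$. The expected increase of the largest level during a window is therefore at most

$$\sum_{i\ge0}\min\{1,m2^{-i}\}\le\ell.$$

*Step 5: conclusion.* Mark every $(r+1)$-th round and every $(t+1)$-th computation step. Fewer than $2J$ items are marked, and each raises the largest level by at most one. The rest of the schedule splits into at most $3J$ windows.

The expected final largest level is thus at most $1+2J+3J\ell\le4J\ell$. By Markov's inequality, it exceeds $H/2$ with probability at most $1/4$.

With probability at least $1/2$, the instance is good and all levels are at most $H/2$. Suppose that on this event an output satisfies $\|\hat x-x^*\|\le\|x^*\|/4$. Then, for all $j>H/2$,

$$|\langle v_j,\hat x\rangle|\le\eta\|x^*\|\le\frac{\|x^*\|}{8\sqrt H}.$$

Together with (14), this gives

$$\|\hat x-x^*\|\ge\sqrt{\frac H2}\cdot\frac{3\|x^*\|}{8\sqrt H}>\frac{\|x^*\|}4,$$

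a contradiction. By averaging, there is a fixed instance on which the algorithm fails with probability at least $1/2$. So it is not successful. ∎

### C.2. Proof of Corollary 4.2

By (4), $T\ge0.8n$. If $\sqrt\kappa\ge\Lambda$, then (5) at $h=\sqrt\kappa$ gives $T\ge\sqrt\kappa/\Lambda$. If $h_\star\ge\Lambda$, then (5) at $h=h_\star$ gives $T\ge nh_\star/(2\Lambda)$. In the remaining cases these two bounds follow from $T\ge1$ and $T\ge0.8n$. Adding them gives $T_0\le4\Lambda T$.

For the product bound, call $\tau\ge1/2$ a *thin scale* of the graph if $V^+(\tau)\le\min\{5\tau,m/2\}$. Every graph has the thin scale $\tau=1/2$, so the next lemma finishes the proof.

**Lemma C.1.** *Let $\tau$ be a thin scale. A successful algorithm with storage $n$ and $R\le\tau\sqrt\kappa/\Lambda$ satisfies*

$$R>\tau,\qquad R^2\ge\frac{\tau\bar\kappa}{10\Lambda^2n},\qquad RT\ge\frac{\bar\kappa}{10\Lambda^2}.$$

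*Proof.* By (4), $V^-(R)\ge0.8m$, so $R>\tau$. Thus $h=\max\{\Lambda R/\tau,h_\star\}$ is admissible in (5), and $\Lambda R/h\le\tau$.

If $h=h_\star$, then $h_\star>1$, and (5) gives $(m/2)n>N/2$, which is false. So $h=\Lambda R/\tau$, and (5) gives

$$5\tau\min\left\{n,\frac{\tau T}R\right\}>\frac{\bar\kappa\tau^2}{2\Lambda^2R^2}.$$

The two terms of the minimum give the two remaining claims. ∎

### C.3. Proof of Corollary 4.3

For the upper bound, apply Theorem 3.6 with the smaller of $R=D\sqrt\kappa$ and $R=D+\sqrt{D\bar\kappa/n}+\bar\kappa/T$, and use $D=\tilde O(1/\sqrt\gamma)$.

For the lower bound, Lemma C.1 shows that it suffices to construct an $m$-node network with spectral gap at least $\gamma$ and a thin scale $\tau=\Omega(1/\sqrt\gamma)$.

Let $C\ge4$ be a large constant. If $\gamma>(6C)^{-2}$, take the complete graph with $W=\mathbf 1\mathbf 1^\top/m$ and $\tau=1/2$.

Otherwise, let $p$ be the smallest even integer that is at least $Cm\sqrt\gamma$, so that $4\le p\le m/3$. For every even $p\ge4$ there is a 3-regular graph on $p$ vertices whose Laplacian gap is at least a universal positive constant (Bollobás, 1988, with Cheeger's inequality). Replace its edges by paths of length $\ell$ or $\ell+1$, so that there are exactly $m$ nodes. Then $\ell\ge2$ and $\ell=\Theta(1/(C\sqrt\gamma))$.

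A ball of radius $\tau=\ell/3$ contains at most one original vertex. It thus has at most $3\tau+1\le5\tau$ nodes. Also $3\tau+1\le m/2$, because $m\ge6\ell-2$. So $\tau$ is a thin scale.

To bound the gap, take $x\in\mathbb R^m$. Let $\mathcal Q(x)$ be the sum of its squared differences over the edges, and let $\bar x$ be its mean over the original vertices. Cauchy–Schwarz along each path and the gap of the original graph give

$$\sum_{i\text{ original}}(x_i-\bar x)^2=O(\ell)\,\mathcal Q(x).$$

Comparing every other node with an endpoint of its path gives

$$\sum_i(x_i-\bar x)^2\le O(\ell)\sum_{i\text{ original}}(x_i-\bar x)^2+O(\ell^2)\,\mathcal Q(x)=O(\ell^2)\,\mathcal Q(x).$$

If $\mathcal L$ is the Laplacian, then $W=I-\mathcal L/6$ is a mixing matrix with gap $\Omega(\ell^{-2})=\Omega(C^2\gamma)$. This is at least $\gamma$ when $C$ is large. ∎

### C.4. Proof of Corollary 4.4

Packing disjoint balls along a shortest path of length $D$ shows that $D\le3rm/V^-(r)$ for all $r\ge1$.

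By (4), $V^-(R)\ge0.4m>1$. Hence $R\ge1$ and $D\le7.5R$.

If $h_\star\ge\Lambda$, then (5) gives $V^+(\Lambda R/h_\star)>m/4\ge1$. This radius is then at least one, and $V^-(\alpha\Lambda R/h_\star)>m/4$. So $Dh_\star\le12\alpha\Lambda R$.

In all cases, $R'=24\alpha\Lambda R$ satisfies $R'\ge2D\max\{\Lambda,h_\star\}$. By Corollary 4.2, $T'=4\Lambda T\ge T_0$.

For $R'/D<h\le\sqrt\kappa$, we may apply (5) at $h/2$. This gives

$$V^+\!\left(\frac{2\Lambda R}h\right)\min\left\{n,\frac{\Lambda T}h\right\}>\frac{\bar\kappa}{h^2}.$$

Regular growth turns this into (3) for $(R',T')$ and $c=n$. ∎

### C.5. Proof of Corollary 4.5

A node that stores everything can simulate a cache of any size. If $R\ge h_\star$, apply Theorem 3.7 with $c=\max\{n,\lceil\bar\kappa\rceil\}$ and $T=T_0+\bar\kappa/R$. Condition (3) holds because $T/h\ge\bar\kappa/h^2$ for $h>R$.

If $R<h_\star$, then $\bar\kappa>N$. One node runs Katyusha (Allen-Zhu, 2017) in $\tilde O(N+\sqrt{N\bar\kappa})=\tilde O(\sqrt{N\bar\kappa})$ steps and broadcasts the result.

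Conversely, $T=\tilde\Omega(T_0)$ by Corollary 4.2. Apply (5) with $h=\max\{2\Lambda R,h_\star\}$, for which $V^+(\Lambda R/h)=1$. We obtain

$$T>\frac{\bar\kappa}{2\Lambda h}=\tilde\Omega\left(\min\left\{\frac{\bar\kappa}R,\sqrt{N\bar\kappa}\right\}\right).\qquad\blacksquare$$
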